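# Affine-Invariant Proper Losses for Implicit Samplers Using $d+2$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood compares generative models in a way that does not depend on the coordinates of the data, but it requires their densities. Kernel and energy scores require only samples, but a linear change of coordinates can reverse their verdict. We determine when a strictly proper loss can have both advantages. A loss based on $K$ model samples and $L\ge1$ observations in $\mathbb R^d$ can be strictly proper and affine invariant if and only if $K\ge2$ and $K+L\ge d+2$. In particular, there is an affine-invariant strictly proper scoring rule that uses one observation and $d+1$ model samples. It has a closed form, it is essentially unique, and its divergence controls weak convergence. For log-concave distributions, its variance and its separation of wrong models are bounded independently of conditioning. Finally, affine invariance cannot be improved: for $d\ge2$, adding any non-affine smooth change of coordinates to the affine group forces every finite-sample loss to be trivial.

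## 1 Introduction

Many probabilistic models can be sampled but have no tractable density. Examples are neural generators, scientific simulators and ensemble forecasts. Such a model $P$ is assessed by drawing $K$ samples from it and comparing them with $L$ observations from the data distribution $Q$. The loss is *strictly proper* if its expectation is minimized at $P=Q$ and nowhere else [GR07]. Finite-sample proper losses are called fair scores in forecasting [Fer14] and black-box proper losses in machine learning [KFW23]; the latter work characterizes them on finite domains. The case $L=1$ matters most, because forecasting and conditional generation provide one observation per context. The standard choices there are kernel scores, including the energy score [BBDG19, PD22].

These scores depend on a Euclidean structure that the data usually lack. A model can be badly wrong in a direction of small variance and pay almost nothing. The known invariant alternatives each give up something else:

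- The logarithmic score and the affine-invariant Hölder scores of [KF14] need a density.
- The Dawid–Sebastiani score [DS99] sees only two moments.
- The ensemble-size correction of the logarithmic score in [LB25] assumes a Gaussian ensemble.
- The scale and isometry invariances studied in [BW23, WZ25] do not cover general linear maps.

This leaves a basic question. *Is there a strictly proper scoring rule on $\mathbb R^d$ that uses finitely many model samples and is affine invariant? If so, how many samples are needed, and how much invariance is possible?*

When $L\ge2$, existence is easy. One spends $d+1$ model samples on a coordinate frame and computes an unbiased maximum mean discrepancy in that frame. When $L=1$ this argument fails. The data–data term of the discrepancy cannot be estimated, and it cannot be dropped, because it depends on the model through the frame. On the line, the logarithmic energy [AZ05] gives a solution. To our knowledge, none was known for $d\ge2$.

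We answer all three parts of the question. Let $\lambda_1(y),\dots,\lambda_{d+1}(y)$ be the barycentric coordinates of the observation $y$ with respect to model samples $x_1,\dots,x_{d+1}$. We show that

$$
\log\operatorname{vol}(x_1,\dots,x_{d+1})+\sum_{i=1}^{d+1}\log|\lambda_i(y)|
$$

is strictly proper. Under $w\mapsto Aw+b$ it changes by $\log|\det A|$, exactly as the negative log-likelihood does. No smaller ensemble works, and no essentially different invariant score of this size exists. More generally, Theorem 5.2 decides the existence question for all $d,K,L$ and every group of smooth transformations containing the affine maps.

Random simplex volumes have long been used to measure scatter [Oja83, PWZ16]. Proving convexity of an energy by freezing all but two arguments is a technique of [BFG+22]. Related log-concavity properties of powers of determinants appear in [ALOV19].

## 2 Sample-based losses

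### 2.1 Propriety and invariance

Fix $d,K,L\ge1$. A *$(K,L)$-loss* is a locally integrable function $\ell(x,y)$ of $x\in(\mathbb R^d)^K$ and $y\in(\mathbb R^d)^L$. We also write $z=(x,y)$ and $N=K+L$. The risk and the divergence of $\ell$ are

$$
R(P,Q)=\int\ell\,dP^K\,dQ^L,\qquad D(P,Q)=R(P,Q)-R(Q,Q).
$$

Symmetrizing $\ell$ within each of the two blocks does not change $R$, so we assume this symmetry throughout. A loss is *trivial* if $D\equiv0$.

We use two classes of distributions. The class $\mathcal P_0$ consists of those with a bounded, compactly supported density. The larger class $\mathcal P$ consists of those whose density satisfies

$$
\int p\log^+p<\infty,\qquad \int\log(1+|w|)\,p(w)\,dw<\infty .
$$

Our construction works on $\mathcal P$. Our impossibility results make assumptions only on $\mathcal P_0$.

**Definition 2.1.** A loss is *proper* on a class if $D\ge0$ there, and *strictly proper* if $D(P,Q)>0$ whenever $P\ne Q$. Let $G$ be a group of $C^\infty$ diffeomorphisms of $\mathbb R^d$, and write $gP$ for the push-forward of $P$. The loss is *$G$-covariant* if for each $g\in G$ there is $c(g)>0$ with

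$$
D(gP,gQ)=c(g)\,D(P,Q)\qquad\text{for all }P,Q.
$$

It is *$G$-invariant* if this holds with $c\equiv1$.

Covariance is the notion used in [KF14], and it suffices to preserve the ranking of models. We write $\mathrm{Aff}$ for the group of invertible affine maps.

### 2.2 Rank-based losses on the line

For $d=1$, ranks are a natural source of invariant losses. We need two facts about them.

First, let $L=1$ and $A=\#\{i:x_i<y\}$. If $P=Q$ is continuous, then $A$ is uniform on $\{0,\dots,K\}$. In general, the law of $A$ records the Bernstein moments of the density ratio [dFVOM25, Theorem 4.1]. In particular, if $P$ is uniform on $[0,1]$ and $Q$ has density $q$ on $[0,1]$, then

$$
\Pr(A=n)=\int_0^1\binom Kn t^n(1-t)^{K-n}q(t)\,dt. \tag{1}
$$

Second, let $K=L=2$, and let $\ell$ be the indicator that both model samples lie below both observations, or both lie above. For continuous distribution functions $F_P,F_Q$, Lehmann [Leh51] showed that

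$$
R(P,Q)=\frac13+\int(F_P-F_Q)^2\,d(F_P+F_Q). \tag{2}
$$

This loss is strictly proper and invariant under every homeomorphism of the line.

## 3 The simplex loss

For $w\in\mathbb R^d$ put $\hat w=(1,w)\in\mathbb R^{d+1}$, and let

$$
V(w_0,\dots,w_d)=|\det(\hat w_0,\dots,\hat w_d)|.
$$

This is $d!$ times the volume of the simplex with these vertices.

**Definition 3.1 (Simplex loss).** Let $K\ge2$, $L\ge1$ and $K+L=d+2$. Let $V_i(z)$ be the value of $V$ on the $d+1$ points other than $z_i$. Set

$$
\ell^*(z)=\sum_{i=1}^K\log V_i(z)-\frac{K-1}{L}\sum_{i=K+1}^{K+L}\log V_i(z),
$$

and denote its divergence by $D^*$.

For $L=1$, Cramer's rule turns this into the formula in the introduction, up to an additive constant. The coefficients sum to one, so

$$
\ell^*(gz)=\ell^*(z)+\log|\det A|\qquad\text{for }g(w)=Aw+b. \tag{3}
$$

Thus the difference between the losses of two models is invariant sample by sample.

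### 3.1 Strict propriety

The main observation is that freezing $d-1$ vertices turns $\log V$ into the logarithmic kernel on a circle. For affinely independent $a=(a_1,\dots,a_{d-1})$, let $E_a\subset\mathbb R^{d+1}$ be the span of the $\hat a_i$. Identify the plane $E_a^\perp$ isometrically with $\mathbb C$, and write the projection of $\hat w$ onto it as $r_a(w)e^{i\theta_a(w)}$. Modulo $\pi$, the angle $\theta_a(w)$ specifies which hyperplane through $a$ contains $w$. Define

$$
I_a(P,Q)=\sum_{m\ge1}\frac1m\left|\int e^{2im\theta_a}\,d(P-Q)\right|^2 .
$$

This does not depend on the identification. For $d=1$, the tuple $a$ is empty and $E_a=\{0\}$.

**Lemma 3.1 (Sum of squares).** For $P,Q\in\mathcal P$, the simplex loss is integrable and

$$
D^*(P,Q)=\sum_{j=0}^{K-2}(j+1)\;\mathbb E_{a\sim P^j\otimes Q^{d-1-j}}\,I_a(P,Q). \tag{4}
$$

*Proof.* See Appendix A.1.

Propriety follows at once. Strictness is a question of tomography from point sources (compare [HSSW80]). The sources are drawn from $Q$, so they may be confined to a set with empty interior. In real projective space $\mathbb{RP}^k$, let $\pi_a$ send a point $w\neq a$ to the line joining it to $a$.

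**Lemma 3.2 (Radial projections).** Let $k\ge2$, and let $P,Q$ be probability measures on $\mathbb{RP}^k$ with $Q$ absolutely continuous. If $\pi_aP=\pi_aQ$ for $Q$-almost every $a$, then $P=Q$.

*Proof.* See Appendix A.2.

**Theorem 3.1 (Strict propriety).** The simplex loss is affine invariant and strictly proper on $\mathcal P$. Moreover, let $P_n,Q_n\in\mathcal P$ satisfy $D^*(P_n,Q_n)\to0$, and let $Q_n\to Q$ in total variation. Then $P_n\to Q$ weakly.

*Proof.* See Appendix A.3.

### 3.2 Guarantees that do not depend on conditioning

Invariance makes these properties uniform over the affine images of a distribution, and in fact over all log-concave targets.

**Theorem 3.2 (Log-concave targets).** Let $Q$ have a log-concave density.

(i) If $P$ also has a log-concave density, then $\operatorname{Var}(\ell^*)\le CK^2d$ for a universal constant $C$.

(ii) For every $\varepsilon>0$ there is $\delta=\delta(d,\varepsilon)>0$, independent of $Q$, with the following property. If $P\in\mathcal P$ and $D^*(P,Q)\le\delta$, then $|P(B)-Q(B)|\le\varepsilon$ for every convex Borel set $B$. If in addition $P$ is log-concave, then $\mathrm{TV}(P,Q)\le\varepsilon$.

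*Proof.* See Appendix A.4.

**Remark 3.1.** By Chebyshev's inequality, an average of $O(K^2d/\delta^2)$ independent evaluations prefers $Q$, with probability $0.9$, to any given log-concave model at total variation distance more than $\varepsilon$. No bound on means or condition numbers is needed.

Kernel scores do not satisfy (ii). The laws $\mathcal N(0,\operatorname{diag}(1,s^2))$ and $\mathcal N(0,\operatorname{diag}(1,4s^2))$ are at a fixed total variation distance. As $s\to0$, their energy distance tends to zero, and so does their discrepancy under any bounded continuous kernel.

## 4 Minimality and uniqueness

With fewer than $d+2$ points, an affine-covariant proper loss cannot distinguish any two models.

**Theorem 4.1 (Minimality).** Suppose that $K=1$ or $K+L\le d+1$. Then every $(K,L)$-loss that is proper and affine covariant on $\mathcal P_0$ is trivial.

*Proof.* See Appendix B.2.

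For one observation, the smallest possible ensemble determines the score.

**Theorem 4.2 (Uniqueness).** Let $\ell$ be a $(d+1,1)$-loss that is proper and affine invariant on $\mathcal P_0$. Then there are $\alpha\ge0$ and a function $b$ such that, almost everywhere,

$$
\ell(x,y)=\alpha\,\ell^*(x,y)+b(y).
$$

*Proof.* See Appendix B.3.

## 5 Invariance beyond affine maps

One might hope that more samples buy more invariance, approaching the full invariance of the likelihood. This fails at the first step.

**Theorem 5.1 (Maximality).** Let $G$ contain $\mathrm{Aff}$ and at least one non-affine diffeomorphism. Let $\ell$ be a $(K,L)$-loss that is $G$-covariant on $\mathcal P_0$.

(i) If $d\ge2$, then $\ell$ is trivial.

(ii) If $d=1$ and $L=1$, then $\ell$ is not strictly proper.

*Proof.* See Appendix C.

Together, these results give a complete classification.

**Theorem 5.2 (Classification).** Let $G\supseteq\mathrm{Aff}$ be a group of $C^\infty$ diffeomorphisms of $\mathbb R^d$. A strictly proper $G$-invariant $(K,L)$-loss on $\mathcal P_0$ exists if and only if at least one of the following holds:

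(a) $G=\mathrm{Aff}$, $K\ge2$ and $K+L\ge d+2$;

(b) $d=1$, $K\ge2$ and $L\ge2$.

The same is true with "covariant" in place of "invariant".

*Proof.* In case (a), discard samples until $K\ge2$, $L\ge1$ and $K+L=d+2$, and apply Theorem 3.1. In case (b), use (2).

Conversely, suppose that a strictly proper covariant loss exists. Theorem 4.1 gives $K\ge2$ and $K+L\ge d+2$. If $G\ne\mathrm{Aff}$, Theorem 5.1 gives $d=1$ and $L\ge2$. ∎

## 6 Summary and concluding remarks

A model on $\mathbb R^d$ can be scored against one observation, strictly properly and without choosing linear coordinates, from $d+1$ of its samples. The number of samples is optimal, the score is essentially unique, and the affine group cannot be enlarged within the diffeomorphisms of $\mathbb R^d$. Additional observations replace model samples one for one, down to two model samples.

Two questions remain. One is to find an explicit modulus $\delta(d,\varepsilon)$ in Theorem 3.2. The other is to determine the smallest ensembles for subgroups of $\mathrm{Aff}$, which matters when $d+1$ samples are too expensive.

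## A Proofs of Section 3

This appendix proves the identity (4) and the uniqueness lemma for radial projections. It then deduces Theorems 3.1 and 3.2.

### A.1 Proof of Lemma 3.1

**Integrability.** Let $w_i\sim P_i\in\mathcal P$ be independent, for $i=0,\dots,d$. Write $V=W\prod_i|\hat w_i|$. Hadamard's inequality gives $W\le1$, and each $\log|\hat w_i|$ is integrable. It remains to bound $\mathbb E(-\log W)$.

Let $\sigma$ be the Cauchy law with density proportional to $|\hat w|^{-(d+1)}$. The two conditions defining $\mathcal P$ give $\mathrm{KL}(P_i\|\sigma)<\infty$. Under $\sigma$, the line spanned by $\hat w$ is uniformly distributed.

Under $\sigma^{d+1}$, Gram–Schmidt therefore writes $W$ as a product of $d$ independent factors. Each is distributed as the distance from a uniform unit vector to a fixed proper subspace. This distance stochastically dominates the absolute value of one coordinate, so $\mathbb E_\sigma W^{-1/2}<\infty$. The Donsker–Varadhan inequality gives

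$$
\tfrac12\,\mathbb E(-\log W)\le\sum_i\mathrm{KL}(P_i\|\sigma)+\log\mathbb E_\sigma W^{-1/2}<\infty .
$$

**Reduction to second differences.** Let $H_j$ be the mean of $\log V$ when $j$ vertices come from $P$ and the other $d+1-j$ from $Q$. Then

$$
R(P,Q)=KH_{K-1}-(K-1)H_K,\qquad R(Q,Q)=H_0.
$$

Summation by parts gives

$$
D^*(P,Q)=\sum_{j=0}^{K-2}(j+1)\,(2H_{j+1}-H_j-H_{j+2}).
$$

With $\nu=P-Q$, the symmetry of $V$ gives

$$
2H_{j+1}-H_j-H_{j+2}=-\,\mathbb E_{a\sim P^j\otimes Q^{d-1-j}}\iint\log V(a,w,w')\,d\nu(w)\,d\nu(w').
$$

**The kernel on the circle.** Let $\rho(a)$ be the volume of the parallelepiped spanned by the $\hat a_i$. Then

$$
V(a,w,w')=\rho(a)\,r_a(w)\,r_a(w')\,\bigl|\sin(\theta_a(w)-\theta_a(w'))\bigr| .
$$

For almost every $a$, the logarithm of the left side is integrable under $(P+Q)^2$. The logarithm of each factor on the right has an integrable positive part, since $r_a(w)\le|\hat w|$. Hence each of these logarithms is integrable. Because $\nu$ has total mass zero, only the sine contributes.

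For $1/2\le s<1$ we have

$$
-\log|1-se^{2i\theta}|=\sum_{m\ge1}\frac{s^m}{m}\cos 2m\theta,\qquad |\sin\theta|\le|1-se^{2i\theta}|\le2 .
$$

Put $\theta=\theta_a(w)-\theta_a(w')$, integrate against $\nu\otimes\nu$, and let $s\uparrow1$. The left side converges to $-\log|2\sin\theta|$ with an integrable bound, and the integrated right side converges monotonically. Thus

$$
-\iint\log V(a,w,w')\,d\nu(w)\,d\nu(w')=I_a(P,Q).\qquad∎
$$

### A.2 Proof of Lemma 3.2

A uniformly random hyperplane is almost surely $P$-null. Take such a hyperplane to be the one at infinity. Then $P,Q$ are measures on $\mathbb R^k$, and $\pi_a(w)=\pm(w-a)/|w-a|$. Let $q$ be a Borel density of $Q$ and let $S=\{q>0\}$. The hypothesis holds for Lebesgue-almost every $a\in S$.

**Reduction to lines.** We pass from radial to parallel projections by polar coordinates, as in [Orp19]. For $\mu\in\{P,Q\}$ and a unit vector $\theta$, define the measure

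$$
M^\mu_\theta(B)=\int d\mu(w)\int_{\mathbb R}\mathbf 1_{B\cap S}(w+r\theta)\,|r|^{k-1}\,dr .
$$

It is even in $\theta$. For a bounded Borel set $B$ and a bounded even function $\chi$ on the sphere, polar coordinates centred at $w$ give

$$
\frac12\int\chi(\theta)\,M^\mu_\theta(B)\,d\theta=\int_{B\cap S}da\int\chi(\pi_aw)\,d\mu(w).
$$

The right side is finite and takes the same value for $P$ and $Q$. Letting $B$ range over rational boxes shows that, for almost every $\theta$, the measures $M^P_\theta$ and $M^Q_\theta$ are equal and locally finite.

Fix such a $\theta$, and write points as $(u,t)\in\theta^\perp\times\mathbb R$. Lebesgue decomposition of the $u$-marginal, followed by disintegration, gives

$$
P=P_u(dt)\,du+P^{\rm s}.
$$

Here the $P_u$ are finite measures, and $P^{\rm s}\ge0$ is carried by $Z\times\mathbb R$ for a Lebesgue-null set $Z$. Put $Q_u(dt)=q(u,t)\,dt$ and $S_u=\{s:(u,s)\in S\}$.

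Off $Z\times\mathbb R$, the measure $M_\theta^\mu$ has density $\mathbf 1_S(u,s)\int|s-t|^{k-1}\mu_u(dt)$. So for almost every $u$ with $|S_u|>0$, both $P_u$ and $Q_u$ have a finite moment of order $k-1$, and

$$
f(s):=\int|s-t|^{k-1}\,\nu_u(dt)=0\quad\text{for a.e. }s\in S_u,\qquad \nu_u=P_u-Q_u. \tag{5}
$$

When $|S_u|=0$ we have $Q_u=0$.

**Odd $k$.** Here $f$ is a polynomial with leading coefficient $\nu_u(\mathbb R)$, and by (5) it vanishes identically. Hence $P_u(\mathbb R)\ge Q_u(\mathbb R)$ for almost every $u$. The projection of $P$ onto $\theta^\perp$ thus dominates that of $Q$. Both have mass one, so they are equal.

The characteristic functions of $P$ and $Q$ therefore agree on $\theta^\perp$ for almost every $\theta$. By continuity they agree everywhere.

**Even $k$.** Here $f\in C^{k-2}$ and

$$
f^{(k-2)}(s)=(k-1)!\int|s-t|\,\nu_u(dt).
$$

Away from the atoms of $\nu_u$, this has derivative $(k-1)!\,F(s)$, where $F(s)=\int\operatorname{sgn}(s-t)\,\nu_u(dt)$. The function $F$ has bounded variation. Almost everywhere, $F'$ is twice the density of the absolutely continuous part of $\nu_u$.

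A function that is differentiable at a non-isolated point of its zero set has derivative zero there. A subset of $\mathbb R$ has only countably many isolated points. Starting from (5), we conclude successively that $f',\dots,f^{(k-2)},F,F'$ vanish almost everywhere on $S_u$.

So the absolutely continuous part of $P_u$ has density $q(u,\cdot)$ on $S_u$, which gives $P_u\ge Q_u$. Hence $P\ge Q$, and so $P=Q$. ∎

### A.3 Proof of Theorem 3.1

Invariance follows from (3), and propriety from (4). Strictness follows from the convergence statement applied to constant sequences. We now prove that statement.

Embed $\mathbb R^d$ in the compact space $\mathbb{RP}^d$ by $w\mapsto\mathbb R\hat w$. Pass to a subsequence along which $P_n$ converges weakly to a probability measure $P$ on $\mathbb{RP}^d$. It suffices to show that $P=Q$, since $\mathbb R^d$ is open in $\mathbb{RP}^d$ and carries $Q$. Note that $Q$ is absolutely continuous.

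Keeping only the term $j=0$ in (4), we get for each $m$

$$
\mathbb E_{a\sim Q_n^{d-1}}\left|\int e^{2im\theta_a}\,d(P_n-Q_n)\right|^2\le m\,D^*(P_n,Q_n)\to0 .
$$

The integrands are bounded and $Q_n\to Q$ in total variation. So the left side still tends to zero when $Q_n$ is replaced by $Q$ in both places.

A fixed line through the origin of $\mathbb R^{d+1}$ lies in $E_a$ with probability zero. By Fubini's theorem, for almost every $a$ the measure $P$ gives no mass to the projective subspace defined by $E_a$. For such $a$, the function $e^{2im\theta_a}$ is bounded and $P$-almost everywhere continuous. Dominated convergence gives

$$
\int e^{2im\theta_a}\,d(P-Q)=0\qquad\text{for all }m\text{ and }Q^{d-1}\text{-almost every }a. \tag{6}
$$

For $0\le j\le d-1$, let $(*_j)$ be the following statement: for $Q^j$-almost every $(a_1,\dots,a_j)$, the measures $P$ and $Q$ have the same image in the projective space of $\mathbb R^{d+1}/\operatorname{span}(\hat a_1,\dots,\hat a_j)$. A measure on the circle is determined by its Fourier coefficients, so (6) gives $(*_{d-1})$.

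Assume $(*_j)$ with $j\ge1$, and fix a typical $(a_1,\dots,a_{j-1})$. Let $P',Q'$ be the images of $P,Q$ in the corresponding projective space, which has dimension $d-j+1\ge2$. The measure $Q'$ is absolutely continuous, being the image of $Q$ under a submersion. The image of $a_j$ has law $Q'$. So $(*_j)$ says that $\pi_{a'}P'=\pi_{a'}Q'$ for $Q'$-almost every $a'$.

Lemma 3.2 gives $P'=Q'$, which is $(*_{j-1})$. Finally, $(*_0)$ says that $P=Q$. ∎

### A.4 Proof of Theorem 3.2

We use four known facts.

1. An affine function $U$ of a log-concave vector, normalized by $\mathbb EU^2=1$, satisfies $\Pr(|U|\le t)\le Ct$ for a universal $C$ [CW01].
2. Isotropic log-concave densities on $\mathbb R^d$ are bounded by a constant depending only on $d$ [LV07].
3. If log-concave densities converge weakly to a law with a density, they converge in total variation [CS10].
4. Weak convergence to a law with a density is uniform over convex Borel sets [Rao62].

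**(i)** Fact 1 and the inequality $(\log^+t)^2\le t^2$ bound $\operatorname{Var}\log|U|$ by a universal constant. This variance does not depend on the normalization of $U$.

The determinant defining $V$ is affine in each of its $d+1$ independent vertices. The Efron–Stein inequality therefore gives $\operatorname{Var}\log V_i\le C'(d+1)$. The absolute values of the coefficients in $\ell^*$ sum to $2K-1$. Hence $\operatorname{Var}\ell^*\le C'(2K-1)^2(d+1)$.

**(ii)** There are finitely many pairs $(K,L)$ for each $d$, so we may fix one. Suppose that pairs $(P_n,Q_n)$ violate one of the two conclusions while $D^*(P_n,Q_n)\to0$. Every quantity involved is affine invariant, so we may take each $Q_n$ to be isotropic.

The $Q_n$ are then tight. By facts 2 and 3, a subsequence converges in total variation to some $Q$ with a density. Theorem 3.1 gives $P_n\to Q$ weakly along this subsequence. By fact 4, the convergence is uniform over convex sets. If the $P_n$ are log-concave, it holds in total variation by fact 3. Either way we have a contradiction. ∎

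## B Proofs of Section 4

We first turn propriety and covariance into identities for the loss itself. We then use them to prove Theorems 4.1 and 4.2. Square brackets denote integration against a product measure, so that $R(P,Q)=\ell[P^K;Q^L]$. Throughout, $P_0\in\mathcal P_0$ is fixed.

### B.1 Preliminary lemmas

The first lemma is the classical completeness argument of [Hal46].

**Lemma B.1.** Let $f(x,y)$ be locally integrable and symmetric within each block. If $f[P^K;Q^L]=0$ for all $P,Q\in\mathcal P_0$, then $f=0$ a.e. If $f[P^K;Q^L]$ does not depend on $P$, then $f$ is a.e. a function of $y$.

*Proof.* By homogeneity, the first hypothesis extends to the unnormalized densities $\sum_is_i\mathbf 1_{A_i}$ and $\sum_jt_j\mathbf 1_{B_j}$, for boxes $A_i,B_j$ and $s_i,t_j>0$. The coefficient of $s_1\cdots s_Kt_1\cdots t_L$ shows that $f$ integrates to zero over every product of boxes. For the second claim, apply the first to $f(x,y)-\int f(x',y)\,dP_0^K(x')$. ∎

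**Lemma B.2.** If $\ell$ is $G$-covariant on $\mathcal P_0$, then for every $g\in G$ there is a function $a_g$ with

$$
\ell(gx,gy)-c(g)\,\ell(x,y)=a_g(y)\quad\text{a.e.} \tag{7}
$$

If $\ell$ is nontrivial and $G\supseteq\mathrm{Aff}$, then $c$ is a homomorphism. It equals one on the group $G_0$ of affine maps of determinant one.

*Proof.* The left side of (7) integrates to $R(gQ,gQ)-c(g)R(Q,Q)$, which does not depend on $P$. Lemma B.1 gives (7). If $D\not\equiv0$, the definition of covariance forces $c(gg')=c(g)c(g')$. Finally, $G_0$ is the commutator subgroup of $\mathrm{Aff}$. ∎

**Lemma B.3.** If $\ell$ is proper on $\mathcal P_0$, then

$$
\ell[P,Q^{K-1};Q^L]=R(Q,Q)\qquad\text{for all }P,Q\in\mathcal P_0. \tag{8}
$$

*Proof.* Suppose first that $P\le CQ$ for some $C$. Then $Q+t(P-Q)\in\mathcal P_0$ for all small $t$ of either sign. The polynomial $t\mapsto R(Q+t(P-Q),Q)$ has a local minimum at zero, and the vanishing of its derivative is (8). In general, apply this with $(1-s)Q+sP$ in place of $Q$. Both sides are polynomials in $s$, so we may let $s\downarrow0$. ∎

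**Lemma B.4.** Let $\Gamma$ be a Lie group with Haar measure, $T$ a $\sigma$-finite measure space, and $f$ a measurable function on $\Gamma\times T$. Suppose that for every $\gamma\in\Gamma$ we have $f(\gamma g,t)=f(g,t)$ a.e. Then $f$ is a.e. a function of $t$. The same holds for right translations.

*Proof.* Apply Fubini's theorem and the change of variables $(\gamma,g)\mapsto(\gamma g,g)$, which preserves null sets. This gives $f(g',t)=f(g,t)$ for almost every $(g',g,t)$. ∎

### B.2 Proof of Theorem 4.1

If $K=1$, then (8) says that $D\equiv0$. So let $K\ge2$, and suppose that $\ell$ is nontrivial. By adding unused observations and symmetrizing, we may assume that $K+L=d+1$.

**Coordinates.** Put

$$
y^\circ=(0,e_1,\dots,e_{L-1}),\qquad x^\circ_v=(e_L,\dots,e_{d-1},ve_d).
$$

The map $(g,v)\mapsto(gx_v^\circ,gy^\circ)$ is a diffeomorphism from $G_0\times(\mathbb R\setminus\{0\})$ onto the set of affinely independent $(d+1)$-tuples. In these coordinates $V=|v|$. Let $\psi(g,v)=\ell(gx^\circ_v,gy^\circ)$. By Lemma B.2, for every $\gamma\in G_0$,

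$$
\psi(\gamma g,v)-\psi(g,v)=a_\gamma(gy^\circ)\quad\text{a.e.}
$$

**The loss depends on $x$ only through the volume.** The difference $\psi(g,v)-\psi(g,v')$ is invariant under left translations of $g$. By Lemma B.4 it is a function of $(v,v')$. Fixing a typical $v'$, we obtain measurable functions $\varphi,b$ with

$$
\psi(g,v)=\varphi(v)+b(g),\qquad b(\gamma g)-b(g)=a_\gamma(gy^\circ)\quad\text{a.e.}
$$

Let $\Sigma\subset G_0$ be the stabilizer of $y^\circ$. For $h\in\Sigma$, the second identity shows that $g\mapsto b(gh)-b(g)$ is left invariant. It is therefore a.e. equal to a constant $\chi(h)$, and $\chi:\Sigma\to\mathbb R$ is a homomorphism.

The group $\Sigma$ consists of the matrices

$$
\begin{pmatrix}I_{L-1}&B\\0&M\end{pmatrix},\qquad M\in\mathrm{SL}_K(\mathbb R).
$$

It equals its own commutator subgroup. Indeed, this is true of $\mathrm{SL}_K(\mathbb R)$. Also, the commutator of a block-diagonal element with an element having $M=I$ has upper block $B(M^{-1}-I)$. Since $K\ge2$, we can choose $M$ so that $M^{-1}-I$ is invertible, and then every upper block arises.

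Hence $\chi=0$. Apply Lemma B.4 in local trivializations of the bundle $G_0\to G_0/\Sigma$. It shows that $b$ is a.e. a function of the coset $g\Sigma$, that is, of $y=gy^\circ$.

Exchanging $x_1$ and $x_2$ preserves $\ell$ and $y$ and changes the sign of $v$. So $\varphi$ is even, and

$$
\ell(x,y)=\varphi(V(z))+b(y)\quad\text{a.e.} \tag{9}
$$

**Propriety forces $\varphi$ to be constant.** Let $\bar\ell$ be the average of $\ell$ over all permutations of $z_2,\dots,z_N$. By (8), the integral $\bar\ell[P;Q^{N-1}]$ does not depend on $P$. By Lemma B.1, $\bar\ell$ is a.e. independent of $z_1$.

By (9), $\bar\ell$ equals $\varphi(V(z))$ plus a function of $z_2,\dots,z_N$. For typical values of these points, $V(z)$ is a positive multiple of the distance from $z_1$ to a hyperplane. Hence $\varphi$ is a.e. constant. Then $\ell$ depends only on $y$ and is trivial, a contradiction. ∎

### B.3 Proof of Theorem 4.2

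Here $K=d+1$.

**An entropy kernel.** We first derive a finite-sample form of Savage's representation [Sav71]; see [KFW23] for finite domains. By (8),

$$
R(P,P)=\ell[P_0,P^{K-1};P]=h[P^K],
$$

where $h$ is the symmetrization of $(x_2,\dots,x_K,y)\mapsto\int\ell(x,y)\,dP_0(x_1)$.

Differentiate the identity $\ell[P^K;P]=h[P^K]$ along $P+t(Q-P)$ at $t=0$. By (8), the derivative in the model arguments of $\ell$ vanishes. Hence

$$
R(P,Q)-R(P,P)=K\,h[Q-P,P^{K-1}].
$$

Writing $x_{-i}$ for $x$ with $x_i$ omitted, Lemma B.1 gives

$$
\ell(x,y)=\sum_{i=1}^Kh(x_{-i},y)-(K-1)\,h(x)\quad\text{a.e.} \tag{10}
$$

Now integrate (7), with $c\equiv1$, against $P^{K+1}$. Lemma B.1, applied with a single block, gives

$$
h(gx)-h(x)=\frac1K\sum_ia_g(x_i)\quad\text{a.e.} \tag{11}
$$

We may take $a_g(y)=\int(\ell(gx,gy)-\ell(x,y))\,dP_0^K(x)$, which is jointly measurable in $(g,y)$. By (7),

$$
a_{gg'}=a_g\circ g'+a_{g'}\quad\text{a.e.} \tag{12}
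$$

**Removing the dependence on $y$.** Write $a_s$ for the function attached to the translation $\tau_s$. Then $a_{s+t}(y)=a_s(y+t)+a_t(y)$. By Fubini's theorem, there is a point $y_0$ at which this holds for almost every $(s,t)$. Put $b(w)=a_{w-y_0}(y_0)$.

For almost every $s$ we then have $a_s=b\circ\tau_s-b$ a.e. By (12), the set of such $s$ is a subgroup. It has full measure, so it is all of $\mathbb R^d$.

Define

$$
\tilde a_g=a_g-(b\circ g-b),\qquad \tilde h(x)=h(x)-\frac1K\sum_ib(x_i).
$$

These satisfy (11) and (12), and $\tilde a$ vanishes on translations. If $g$ has linear part $A$, then $g\tau_t=\tau_{At}g$. So (12) gives $\tilde a_g\circ\tau_t=\tilde a_g$ for every $t$.

Thus $\tilde a_g$ is a.e. a constant $\chi(g)$. The map $\chi:\mathrm{Aff}\to\mathbb R$ is a measurable homomorphism. It factors through the determinant, so $\chi(g)=\alpha\log|\det A|$ for some $\alpha$.

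**Conclusion.** By (11), the function $\tilde h-\alpha\log V$ is invariant under $\mathrm{Aff}$. This group acts simply transitively on affinely independent $(d+1)$-tuples. By Lemma B.4 the function is a.e. constant, and we absorb the constant into $b$.

Substituting $h=\alpha\log V+K^{-1}\sum_ib(x_i)$ into (10) gives $\ell=\alpha\ell^*+b(y)$. Then $D=\alpha D^*$, so propriety and Theorem 3.1 give $\alpha\ge0$. ∎

## C Proofs of Section 5

We prove Theorem 5.1 by studying the infinitesimal symmetries of the loss. Zooming in on a non-affine map produces a quadratic vector field. Lie brackets then produce polynomial shears of every degree, in the spirit of [AL92]. We may assume that $\ell$ is nontrivial. All derivatives of $\ell$ are distributional.

### C.1 The Lie algebra of symmetries

Let $\mathcal N$ be the space of Schwartz distributions on $(\mathbb R^d)^N$ whose derivatives in $x_1,\dots,x_K$ all vanish. It is closed, and $\ell\notin\mathcal N$. For a smooth vector field $\xi$ on $\mathbb R^d$, put

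$$
\mathcal L_\xi=\sum_{j=1}^N\xi(z_j)\cdot\nabla_{z_j},\qquad \mathfrak g=\{\xi:\mathcal L_\xi\ell\in\mathcal N\}.
$$

The space $\mathfrak g$ has the following four properties.

1. *It is a Lie algebra, closed under smooth convergence on compact sets.* Indeed, $\mathcal L_\xi\mathcal N\subset\mathcal N$ and $[\mathcal L_\xi,\mathcal L_\eta]=\mathcal L_{[\xi,\eta]}$, and $\mathcal L_\xi\ell$ depends continuously on $\xi$.

2. *It is stable under the pull-back $g^*\xi=(Dg)^{-1}(\xi\circ g)$, for $g\in G$.* Indeed, $\mathcal L_{g^*\xi}(\ell\circ g)=(\mathcal L_\xi\ell)\circ g\in\mathcal N$, and $\ell\circ g-c(g)\ell\in\mathcal N$ by (7).

3. *Let $g_t\in G$, for $t\ge0$, be jointly smooth in $(t,w)$, with $g_0=\mathrm{id}$ and $c(g_t)=1$. Then $\xi=\partial_tg_t|_{t=0}$ belongs to $\mathfrak g$.* Indeed, $(\ell\circ g_t-\ell)/t$ lies in $\mathcal N$ and converges to $\mathcal L_\xi\ell$. By Lemma B.2, $\mathfrak g$ therefore contains all constant fields and all traceless linear fields.

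4. *For every $g\in G$ and $a\in\mathbb R^d$, it contains the quadratic field*
$$
q_a(w)=\tfrac12\,Dg(a)^{-1}D^2g(a)[w,w].
$$

To prove the last property, let $f(w)=Dg(a)^{-1}(g(a+w)-g(a))$ and $f_t(w)=f(tw)/t$. These maps belong to $G$. The family extends smoothly to $f_0=\mathrm{id}$, with derivative $q_a$ at $t=0$.

For $t>0$, the map $f_t$ is conjugate to $f$, so $\ell\circ f_t-c(f)\ell\in\mathcal N$. Letting $t\downarrow0$ gives $(1-c(f))\ell\in\mathcal N$. Hence $c(f)=1$, and property 3 applies.

For the rest of the proof, fix a non-affine $g\in G$.

### C.2 Proof of Theorem 5.1(i)

**A quadratic shear.** Suppose that $q_a(u)$ is parallel to $u$ for all $a$ and $u$. Then every curve $s\mapsto g(a+su)$ has acceleration parallel to its velocity, so $g$ maps lines into lines. For $d\ge2$, a bijection of $\mathbb R^d$ with this property is affine, by the fundamental theorem of affine geometry.

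So for some $a$ and $u$, the vectors $u$ and $q_a(u)$ are linearly independent. After a linear pull-back, $\mathfrak g$ contains a homogeneous quadratic field in which $w_1^2\partial_2$ has a nonzero coefficient.

Pulling back by $\operatorname{diag}(t_1,\dots,t_d)$ multiplies the monomial $w_iw_j\partial_k$ by $t_it_j/t_k$. Only $w_1^2\partial_2$ receives the factor $t_1^2/t_2$. Distinct characters are linearly independent, so $w_1^2\partial_2\in\mathfrak g$.

**Shears of every degree.** We compute

$$
\eta:=[w_1^2\partial_2,\,w_2\partial_1]=w_1^2\partial_1-2w_1w_2\partial_2,\qquad [\eta,\,w_1^n\partial_2]=(n+2)\,w_1^{n+1}\partial_2 .
$$

Thus $w_1^n\partial_2\in\mathfrak g$ for all $n\ge0$. By linear pull-backs, $\mathfrak g$ contains $\xi(w)=(u\cdot w)^nv$ whenever $u\cdot v=0$.

**Elimination.** Fix nonzero orthogonal vectors $u,v$. For the field above, the relation $\nabla_{z_1}\mathcal L_\xi\ell=0$ reads

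$$
\sum_{j=1}^N(u\cdot z_j)^n\,(v\cdot\nabla_{z_j})\nabla_{z_1}\ell+n\,(u\cdot z_1)^{n-1}(v\cdot\nabla_{z_1}\ell)\,u=0 .
$$

Multiply this by the coefficient of $s^n$ in $\prod_{j=1}^N(s-u\cdot z_j)$, which is a polynomial in $z$, and sum over $n$. The first term disappears, because each $u\cdot z_j$ is a root. What remains is

$$
\Bigl(\prod_{j=2}^Nu\cdot(z_1-z_j)\Bigr)\,v\cdot\nabla_{z_1}\ell=0. \tag{13}
$$

Let $\Omega$ be the open set on which $z_1\notin\{z_2,\dots,z_N\}$. Near any point of $\Omega$, the product in (13) is nonzero for two linearly independent choices of $u$. Their orthogonal complements together span $\mathbb R^d$. Hence $\nabla_{z_1}\ell=0$ on $\Omega$.

For almost every $(z_2,\dots,z_N)$, the function $\ell(\cdot,z_2,\dots,z_N)$ therefore has zero weak gradient on $\mathbb R^d\setminus\{z_2,\dots,z_N\}$. This set is connected, since $d\ge2$. So $\ell$ is a.e. independent of $x_1$, and by symmetry of every $x_i$. This contradicts $\ell\notin\mathcal N$. ∎

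### C.3 Proof of Theorem 5.1(ii)

**All polynomial fields are symmetries.** Now $d=L=1$. Since $g''\not\equiv0$, property 4 gives $w^2\partial\in\mathfrak g$. Also $\partial\in\mathfrak g$, and so $w\partial=\frac12[\partial,w^2\partial]\in\mathfrak g$.

By property 2, $r\partial\in\mathfrak g$, where $r=1/g'$ has no zeros. If $r$ were a polynomial of degree at most two, it would be constant or a quadratic without real roots. Then $g$ would be affine or bounded, and both are excluded. Hence $r'''(a)\ne0$ for some $a$.

Translate $a$ to the origin and subtract the quadratic Taylor polynomial of $r$. This leaves a field $\tilde r\partial\in\mathfrak g$. The fields $t^{-3}\tilde r(tw)\partial$ belong to $\mathfrak g$ and converge smoothly to a nonzero multiple of $w^3\partial$ as $t\to0$. Since $[w^2\partial,w^n\partial]=(n-2)w^{n+1}\partial$, every field $w^n\partial$ belongs to $\mathfrak g$.

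**Reduction to the rank.** The elimination leading to (13), with $u=v=1$, gives

$$
\prod_{j\ge2}(z_1-z_j)\,\partial_{z_1}\ell=0.
$$

By symmetry, the analogous identity holds for each $x_i$. So on each region where the order of the $K+1$ points is fixed, $\ell$ is a.e. a function of $y$ alone. Using symmetry again, $\ell=\varphi_A(y)$, where $A$ is the rank of Section 2.2.

By (7), applied to translations, each difference $\varphi_n-\varphi_0$ is translation invariant. It is therefore a.e. equal to a constant $\kappa_n$, and

$$
D(P,Q)=\sum_{n=0}^K\kappa_n\Bigl(\Pr(A=n)-\frac1{K+1}\Bigr).
$$

Let $P$ be uniform on $[0,1]$. Let $Q$ have density $1+\Lambda$ on $[0,1]$, where $\Lambda$ is the shifted Legendre polynomial of degree $K+1$. It satisfies $|\Lambda|\le1$ and is orthogonal to every polynomial of degree at most $K$. By (1), the rank is uniform. Thus $D(P,Q)=0$ although $P\ne Q$. ∎

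## D Limitations

The simplex loss requires both distributions to have densities, although it never evaluates them. It does not apply directly to generators supported on lower-dimensional sets. One evaluation costs $O(d^3)$ arithmetic operations.

Our guarantees concern values of the loss. Its pathwise gradient has singularities of order $1/\lambda_i$, which are in general not absolutely integrable, and we make no claim about gradient-based training. The constant $\delta(d,\varepsilon)$ in Theorem 3.2 comes from a compactness argument and is not explicit. Theorem 5.1 covers only smooth transformations.
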